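\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Near-Optimal Road Alignment on Cost Grids of Bounded Contrast: A Sublinear Dynamic Programming Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the cheapest road between two nodes of a cost grid $\{0,\dots,n\}^d$ of fixed dimension $d\ge2$. The cost includes construction and the delivery of materials along the finished part of the road. We assume that the edges have bounded length, that construction prices lie between two positive constants, and that delivery prices are bounded at their natural scale. No smoothness is required, and the road may turn back. We prove that a randomized algorithm finds, with high probability, a road within a factor $1+o(1)$ of the global minimum in $n^{d-1+o(1)}$ arithmetic operations. In the plane this is about the square root of the size of the input. The exponent $d-1$ is optimal. Deterministic algorithms must read $\Omega(n^d)$ nodes, and so must randomized ones if the ratio of prices may be of order $n$. On a regularly triangulated terrain with $N$ faces, bounded slope and prices bounded as above, we obtain a $(1+\varepsilon)$-optimal road between two distant points in $N^{1/2+o(1)}$ operations for each fixed $\varepsilon>0$. The method builds on recent approximation schemes for edit distance and on multilevel Monte Carlo sampling.
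\end{abstract}

\subsection*{Keywords}
road alignment; cost grid; shortest path; dynamic programming; sublinear algorithm; multilevel Monte Carlo; computational complexity

\subsection*{MSC} 90C39, 68W20, 68W25, 65C05

\section{Introduction}

Routes for roads, pipelines and power lines are commonly chosen on a cost grid. The area is divided into cells, each move between nearby cells receives a price, and a cheapest path is computed. On an $n\times n$ grid, Dijkstra's algorithm \cite{Dijkstra} does this in nearly linear time in the number $n^2$ of cells, and linear time is possible for planar graphs \cite{HKRS}. It seems hard to do better. A corridor one cell wide can change the optimal cost by a constant factor, and it disappears when the map is coarsened. Moreover, a map may contain many cheap fragments that do not join into a cheap road.

Abbasov and Gorbunova \cite{AG} consider a model on a three-dimensional relief in which materials must also be carried along the part of the road already built. They give a dynamic programming scheme on a grid and a faster modification that searches in a narrow tube around the current trajectory. The estimated cost of the modification is proportional to the number of grid nodes, but in general it yields only a local solution. This raises the question of how much work a \emph{global} guarantee really requires.

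We determine the exponent of this work for grids of bounded contrast, that is, grids with edges of bounded length and construction prices between two positive constants. Delivery prices are assumed to be bounded as in Section \ref{sec:problem}. In any fixed dimension $d\ge2$, a road within a factor $1+O((\log n)^{-1/48})$ of the global minimum can be found with high probability in $n^{d-1+o(1)}$ operations (Theorem \ref{thm:main}). Thus almost all of the map is never read. In the plane, finding a road across the map takes hardly longer than writing it down. Theorem \ref{thm:terrain} transfers the result to triangulated terrains of bounded slope. Theorem \ref{thm:lower} shows that the exponent $d-1$ cannot be lowered, and that neither randomness nor a restriction on the contrast can be dropped.

To our knowledge, no bound $O(n^{d-c})$ with $c>0$ was known for arbitrary prices of bounded contrast, even for the ordinary shortest path problem in the plane. Chazelle, Liu and Magen \cite{CLM} obtained approximate shortest paths in square-root time on the surface of a \emph{convex} polytope. Karntikoon et al.\ \cite{Karntikoon} estimate distances from few probes when the weights are random with a known distribution. Algorithms for general weighted surfaces, such as \cite{AMS}, process the whole surface.

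The closest work concerns edit distance, which is a shortest monotone path in a grid generated by two strings. Mao and Rubinstein \cite{MR} used the fact that a path is nearly straight at most scales to sample the columns of this grid, and obtained an approximation scheme with running time $n^2/2^{\log^{\Omega(1)}n}$. OpenAI \cite{OpenAI} then obtained an $n^{1+o(1)}$ time scheme for the value of the unit-cost edit distance. We take the straightness principle from \cite{MR}. From \cite{OpenAI} we take the plan of improving tables in rounds, predicting within a narrow band by online learning, adding up the errors along an optimal path, and counting calls to the current round separately from calls to earlier ones.

In our problem there are no strings and no direction in which the road must advance, the cost is not additive, and the road itself is required. We cut the optimal road by accumulated cost rather than by a coordinate, and sample slabs transversal to each of its chords. We also separate optimization from sampling. A deterministic recursion is shown to converge in few rounds, and its tables are then estimated to any required accuracy by a recursive multilevel Monte Carlo method. This accuracy allows us to recover the road. The learning rule we use is due to Steinhardt and Liang \cite{SL}, in the framework of \cite{RS}. Multilevel sampling goes back to \cite{Heinrich,Giles}, and recursive forms of it appear in \cite{EHJK,SW}. Restricting the endpoints of subproblems to sparse sets of nodes is familiar from \cite{Arora}.

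Section \ref{sec:problem} formalizes the problem. Section \ref{sec:scheme} defines the recursion, and Section \ref{sec:conv} proves its convergence. Sampling is introduced in Section \ref{sec:sampling}. Section \ref{sec:delivery} adds delivery costs and contains the main theorem. Lower bounds are proved in Section \ref{sec:lower}.

\section{Problem statement and formalization}\label{sec:problem}

Fix integers $d\ge2$ and $\Lambda\ge2$. Let $X=\{0,\dots,n\}^d$, and let $|\cdot|$ denote the maximum norm on $\mathbb R^d$. A \emph{cost grid} is a simple directed graph on $X$ that contains both orientations of every unit lattice edge. Each edge $e=(x,y)$ carries three numbers:
\begin{itemize}
\item a construction price $\beta_e$, with $|x-y|\le\beta_e\le\Lambda$;
\item a length $\ell_e\in[0,\Lambda]$, measured on the relief;
\item a delivery price $\alpha_e\in[0,\Lambda]$ for the materials needed to build $e$.
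\end{itemize}
After a change of monetary unit, this covers the usual rasters with 4, 8 or 16 neighbours and construction prices between two positive constants. The data need not be symmetric.

A \emph{road} is a walk $\gamma=(e_1,\dots,e_k)$. Its cost is
\begin{equation}\label{eq:J}
J(\gamma)=\sum_{i=1}^k\beta_{e_i}+\frac1n\sum_{i=1}^k\alpha_{e_i}\sum_{j<i}\ell_{e_j}.
\end{equation}
This is the grid form of the functional in \cite{AG}. The factor $1/n$ appears when a region of unit size is stretched to size $n$. Given distinct $u,v\in X$, we seek a road from $u$ to $v$ whose cost is close to the minimum $J^*$. Removing cycles does not increase $J$.

A \emph{probe} of a node returns its outgoing edges and their data. We count probes, arithmetic operations on real numbers (including roots and exponentials), comparisons and draws of uniform random integers at unit cost.

Throughout, $n$ is sufficiently large. The letter $C$ and the symbol $O(\cdot)$, also in exponents, stand for constants that depend only on $d$ and $\Lambda$. We write
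$$\nu=\frac{\log\log\log n}{\log\log n}.$$

In Sections \ref{sec:scheme}--\ref{sec:sampling} we treat the additive problem. Each edge $e=(x,y)$ has one weight $w_e$, with
\begin{equation}\label{eq:w}
|x-y|\le w_e\le\Lambda,
\end{equation}
and $\rho(a,b)$ is the least weight of a road from $a$ to $b$. Put $c(a,b)=\Lambda\|a-b\|_1$. A \emph{staircase} from $a$ to $b$ is a road of $\|a-b\|_1$ unit edges, and its weight is at most $c(a,b)$. Hence
\begin{equation}\label{eq:compare}
|a-b|\le\rho(a,b)\le c(a,b)\le d\Lambda|a-b|.
\end{equation}

\section{Dynamic programming scheme}\label{sec:scheme}

Set
$$M=\lfloor(\log n)^{1/12}\rfloor,\qquad T=M^{11},\qquad m_h=M^{h+13},$$
and let $D$ be the largest integer with $m_D\le n/M$. Then
\begin{equation}\label{eq:D}
n/M^2<m_D\le n/M,\qquad D\le CM^{12}/\log M.
\end{equation}
The scheme has levels $h=0,\dots,D$ and rounds $t=0,\dots,T$.

Let $P_h=X\cap M^h\mathbb Z^d$. For $x\in[0,n]^d$, let $[x]_h\in P_h$ be obtained by rounding every coordinate down to a multiple of $M^h$. An \emph{$h$-link} is a pair $(a,b)\in P_h^2$ with $|a-b|\le2m_h$. It is \emph{long} if $|a-b|\ge m_h/(4d\Lambda)$.

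For $h\ge1$, a \emph{chain} for an $h$-link $(a,b)$ is a sequence $z=(z_0,\dots,z_M)$ with $z_0=a$ and $z_M=b$ in which every $(z_{j-1},z_j)$ is an $(h-1)$-link. Let $p_j=a+j(b-a)/M$. The \emph{tube} $Z(a,b)$ is the set of chains satisfying
\begin{equation}\label{eq:tube}
|z_j-p_j|\le M^{-4}m_{h-1},\qquad j=0,\dots,M.
\end{equation}
The rounded chord $z^0_j=[p_j]_{h-1}$ belongs to the tube. Indeed, it satisfies (\ref{eq:tube}), and rounding preserves the bound $2m_{h-1}$ on the steps because this bound is a multiple of $M^{h-1}$. A link has at most $\exp(CM\log M)$ chains.

We now define numbers $U_{h,t}(a,b)$ for all $h$-links. The initial values are
$$U_{h,0}=c\quad(h\ge0),\qquad U_{0,t}=\rho\quad(t\ge1).$$
Let $h,t\ge1$. For a chain $z$ of an $h$-link $(a,b)$, put
$$f_s(z)=\sum_{j=1}^MU_{h-1,s}(z_{j-1},z_j),\qquad
g_s(z)=\frac{f_s(z)-f_s(z^0)}{m_h},\qquad r_s=g_s-g_{s-1}.$$
With $\theta=M^{5/2}$, define a probability distribution on $Z(a,b)$ by
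\begin{equation}\label{eq:pi}
\pi_t(z)\ \propto\ \exp\Big(-\theta g_{t-1}(z)-\sum_{s=1}^{t-1}\big(\theta g_s(z)+\theta^2r_s(z)^2\big)\Big).
\end{equation}
It depends only on rounds before $t$. We use two candidate values,
\begin{equation}\label{eq:AS}
A_t(a,b)=\min_{z\text{ a chain for }(a,b)}f_{t-1}(z),\qquad
S_t(a,b)=\sum_{z\in Z(a,b)}\pi_t(z)f_t(z).
\end{equation}
The second formula is used for long links only; for the others, set $S_t=c$. Finally,
\begin{equation}\label{eq:U}
U_{h,t}(a,b)=\min_{(a',b')}\Big\{c(a,a')+\min\{U_{h,t-1},A_t,S_t\}(a',b')+c(b',b)\Big\},
\end{equation}
where $(a',b')$ ranges over the $h$-links. Thus $A_t$ is a full Bellman step on the previous round. The current round enters only through the average $S_t$, which will later be sampled.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] $\rho\le U_{h,t}\le U_{h,t-1}\le c$ for $t\ge1$.
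\item[(ii)] $|U_{h,t}(a,b)-U_{h,t}(a',b')|\le c(a,a')+c(b,b')$ for any two $h$-links.
\item[(iii)] For $h\ge1$ and every $h$-link $(a,b)$,
\begin{equation}\label{eq:refine}
\min_{(a',b'),\,z}\{c(a,a')+f_T(z)+c(b',b)\}\le U_{h,T}(a,b),
\end{equation}
where $z$ ranges over the chains for the $h$-link $(a',b')$.
\item[(iv)] The minima in (\ref{eq:U}) and (\ref{eq:refine}) do not change if we require $|a-a'|\le2dm_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound in (i) follows by induction from the triangle inequality for $\rho$. Monotonicity follows by taking $(a',b')=(a,b)$ in (\ref{eq:U}). Statement (ii) holds for $c$ and for $\rho$, and it holds for (\ref{eq:U}) because $c$ is a metric.

Let $F(a,b)$ be the left side of (\ref{eq:refine}). The rounded chord is monotone in each coordinate, so $F(a,b)\le f_0(z^0)=c(a,b)$. Together with (i), this gives $F\le A_t$ and $F\le S_t$ for all $t\le T$. Also $F(a,b)\le c(a,a')+F(a',b')+c(b',b)$. Induction on $t$ now gives $F\le U_{h,t}$, which proves (iii).

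Both minima are at most $c(a,b)\le2d\Lambda m_h$, and all terms are nonnegative. This proves (iv).
\end{proof}

\section{Convergence of the scheme}\label{sec:conv}

Bellman steps alone move information up by one level per round. We have far fewer rounds than levels, so most of the progress must come from the tubes. Two lemmas explain this. The first shows that $S_t$ keeps up with every fixed chain in the tube. The second shows that the optimal road lies in the tube at most places and scales.

\begin{lemma}\label{lem:regret}
Let $(a,b)$ be a long $h$-link, $h\ge1$, and let $z^*$ be a chain for it. Then
$$\sum_{t=1}^TU_{h,t}(a,b)\le\sum_{t=1}^Tf_t(z^*)+
\begin{cases}
Cm_hM^{-3/2}\log M&\text{if }z^*\in Z(a,b),\\
Cm_h&\text{in all cases.}
\end{cases}$$
\end{lemma}

\begin{proof}
Every chain satisfies $0\le f_t(z)\le f_{t-1}(z)\le2d\Lambda m_h$. The second bound follows by summing $U_{h,t}(a,b)\le f_{t-1}(z^*)$.

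Now let $z^*\in Z=Z(a,b)$. For $z\in Z$, Lemma \ref{lem:basic}(ii) and (\ref{eq:tube}) give $|g_t(z)|\le4d\Lambda M^{-4}$, hence $|r_t(z)|\le8d\Lambda M^{-4}$. Since $f_t(z)$ and $f_t(z^0)$ are monotone in $t$, we also have $\sum_t|r_t(z)|\le4d\Lambda$. Therefore
\begin{equation}\label{eq:r}
|\theta r_t(z)|\le\tfrac12,\qquad \sum_{t=1}^Tr_t(z)^2\le CM^{-4}.
\end{equation}

The rest is the potential argument of \cite{SL}. Put
$$\Omega_t=\sum_{z\in Z}\exp\Big(-\sum_{s=1}^t\big(\theta g_s(z)+\theta^2r_s(z)^2\big)\Big).$$
Let $\widetilde\Omega_t$ be the normalizing sum in (\ref{eq:pi}), and let $\mathbb E_t$ denote the mean under $\pi_t$. We use $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, and Jensen's inequality:
$$\frac{\Omega_t}{\widetilde\Omega_t}=\mathbb E_te^{-\theta r_t-\theta^2r_t^2}\le1-\theta\mathbb E_tr_t\le e^{-\theta\mathbb E_tr_t},\qquad
\frac{\Omega_{t-1}}{\widetilde\Omega_t}=\mathbb E_te^{\theta g_{t-1}}\ge e^{\theta\mathbb E_tg_{t-1}}.$$
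Hence $\Omega_t\le\Omega_{t-1}e^{-\theta\mathbb E_tg_t}$. Since $\Omega_0=|Z|$ and $\Omega_T$ is at least its term with $z=z^*$,
$$\sum_{t=1}^T\big(\mathbb E_tg_t-g_t(z^*)\big)\le\frac{\log|Z|}{\theta}+\theta\sum_{t=1}^Tr_t(z^*)^2\le CM^{-3/2}\log M.$$
The left side equals $m_h^{-1}\sum_t(S_t(a,b)-f_t(z^*))$, and $U_{h,t}\le S_t$.
\end{proof}

Fix $u,v\in X$ and a road of least weight $V=\rho(u,v)$ between them. For $s\in[0,V]$, let $\gamma(s)$ be its last node at which the accumulated weight is at most $s$. Every part of this road has least weight, so
\begin{equation}\label{eq:geo}
\big|\rho(\gamma(s),\gamma(s'))-(s'-s)\big|\le\Lambda\qquad(s\le s').
\end{equation}
Let $V'$ be the largest multiple of $m_D$ not exceeding $V$. For each $h$, divide $[0,V']$ into intervals of length $m_h$, called \emph{$h$-intervals}. For an $h$-interval $I=[s,s']$, put
$$a_I=[\gamma(s)]_h,\qquad b_I=[\gamma(s')]_h.$$
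If $h\ge1$, the points $s_j=s+jm_{h-1}$ divide $I$ into $(h-1)$-intervals $I_1,\dots,I_M$. Define $z^I$ by $z^I_0=a_I$, $z^I_M=b_I$ and $z^I_j=[\gamma(s_j)]_{h-1}$ for $0<j<M$.

\begin{lemma}\label{lem:flat}
For every $h$-interval $I$, the pair $(a_I,b_I)$ is a long $h$-link, and if $h\ge1$, then $z^I$ is a chain for it. The intervals with $z^I\notin Z(a_I,b_I)$, taken over all levels $h\ge1$, have total length at most $16dM^{10}V$.
\end{lemma}

\begin{proof}
By (\ref{eq:compare}) and (\ref{eq:geo}),
$$\frac{m_h-\Lambda}{d\Lambda}\le|\gamma(s')-\gamma(s)|\le m_h+\Lambda.$$
Every rounding involved moves a point by less than $M^h=M^{-13}m_h$. The first assertion follows from these bounds for $I$ and for its subintervals.

Let $y_I=(\gamma(s')-\gamma(s))/m_h$. Then $\|y_I\|_2^2\le4d$, and $y_I$ is the mean of the vectors $y_{I_j}$. Thus
$$\Delta_I:=\frac1M\sum_{j=1}^M\|y_{I_j}-y_I\|_2^2=\frac1M\sum_{j=1}^M\|y_{I_j}\|_2^2-\|y_I\|_2^2.$$
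Multiply by $m_h$ and sum over all intervals of all levels $h\ge1$. The sum telescopes and is at most $4dV$. So the intervals with $\Delta_I>M^{-10}/4$ have total length at most $16dM^{10}V$.

For any other interval, the Cauchy--Schwarz inequality gives
$$|\gamma(s_j)-\gamma(s)-jm_{h-1}y_I|\le m_{h-1}\sum_{i=1}^M\|y_{I_i}-y_I\|_2\le m_h\sqrt{\Delta_I}\le\tfrac12M^{-4}m_{h-1}.$$
Rounding adds at most $2M^h=2M^{-12}m_{h-1}$. Hence $z^I$ satisfies (\ref{eq:tube}).
\end{proof}

Let $\mathcal G$ be the graph on $P_D$ whose edges are the $D$-links, with weights $U_{D,T}$. Denote its distance by $\rho_{\mathcal G}$. By (\ref{eq:D}), this graph has only $M^{O(1)}$ nodes.

\begin{theorem}\label{thm:conv}
If the weights satisfy (\ref{eq:w}), then for all $u,v\in X$,
$$\big|\rho_{\mathcal G}([u]_D,[v]_D)-\rho(u,v)\big|\le CnM^{-1/2}.$$
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic}(i), $\rho_{\mathcal G}([u]_D,[v]_D)\ge\rho([u]_D,[v]_D)\ge\rho(u,v)-CM^D$. For the upper bound, put
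$$\Sigma_h=\sum_{I\text{ an }h\text{-interval}}\ \sum_{t=1}^TU_{h,t}(a_I,b_I).$$
Inequality (\ref{eq:geo}) gives $\Sigma_0\le TV(1+\Lambda M^{-13})$. The links of $z^I$ differ from the links $(a_{I_j},b_{I_j})$ only at the two outer endpoints. So Lemma \ref{lem:basic}(ii) gives
$$f_t(z^I)\le\sum_{j=1}^MU_{h-1,t}(a_{I_j},b_{I_j})+CM^{-13}m_h.$$
Apply Lemma \ref{lem:regret} with $z^*=z^I$ to every interval, and sum over the levels. By Lemma \ref{lem:flat},
$$\Sigma_D\le TV+CV\big((D+1)TM^{-13}+DM^{-3/2}\log M+M^{10}\big).$$
By (\ref{eq:D}) and $T=M^{11}$, this is at most $TV(1+CM^{-1/2})$. Since $U_{D,t}$ is nonincreasing in $t$,
$$\sum_{I\text{ a }D\text{-interval}}U_{D,T}(a_I,b_I)\le\Sigma_D/T\le V(1+CM^{-1/2}).$$
These links form a walk in $\mathcal G$ from $[u]_D$ to $[\gamma(V')]_D$. One more link, of weight at most $Cm_D\le Cn/M$, leads to $[v]_D$. It remains to note that $V\le d\Lambda n$.
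\end{proof}

\section{Sampling modification}\label{sec:sampling}

An exact evaluation of the scheme reads the whole grid. We now show how to estimate its values from a small sample, and then how to recover a road.

\subsection{One step as an average over slabs}

An \emph{$h$-box} is a nonempty set $X\cap m_h(i+[0,1)^d)$; we call $i\in\mathbb Z^d$ its index. For an $h$-box $B$, the \emph{table} $\mathbf U(h,t,B)$ is the vector of the numbers
$$U_{h,t}(a,b)/(2d\Lambda m_h),\qquad (a,b)\text{ an $h$-link},\ a\in B.$$
It has $M^{O(1)}$ entries, all in $[0,1]$. We write $\|\cdot\|$ for the maximum norm of such vectors.

Fix $h,t\ge1$ and $B$. By Lemma \ref{lem:basic}(iv), all links and chains needed for $\mathbf U(h,t,B)$ lie within distance $(2d+2)m_h$ of $B$. Call a box \emph{nearby} if it meets this neighbourhood. Collect the data as follows.
\begin{itemize}
\item The vector $Y$ consists of the tables of the nearby boxes of levels $h-1$ and $h$ in all rounds before $t$. There are $M^{O(1)}$ such tables.
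\item For a residue $\xi$ modulo $M$, the vector $W_\xi$ consists of the round-$t$ tables of those nearby $(h-1)$-boxes whose index has a coordinate congruent to $\xi-1$, $\xi$ or $\xi+1$. These boxes form $O(1)$ slabs, so there are at most $CM^{d-1}$ of them.
\end{itemize}

\begin{lemma}\label{lem:slab}
There are maps $\Psi$ and $G_\xi$, independent of the weights, such that
\begin{equation}\label{eq:average}
\mathbf U(h,t,B)=\Psi\Big(Y,\ \frac1M\sum_{\xi}G_\xi(Y,W_\xi)\Big).
\end{equation}
They have $M^{O(1)}$ coordinates and can be evaluated in $\exp(CM\log M)$ operations. We have $G_\xi(Y,0)=0$. Moreover, for some $L=M^{O(1)}$, $L\ge1$, and arbitrary $Y,Y',W,W'$ with entries in $[0,1]$,
\begin{align*}
\|G_\xi(Y,W)-G_\xi(Y',W')\|&\le L\|Y-Y'\|+C\|W-W'\|,\\
\|\Psi(Y,G)-\Psi(Y',G')\|&\le\|Y-Y'\|+\|G-G'\|.
\end{align*}
\end{lemma}

\begin{proof}
Let $(a,b)$ be a long $h$-link with $a$ within distance $2dm_h$ of $B$. Choose a coordinate $i$ with $|a_i-b_i|=|a-b|$. Give step $j\in\{1,\dots,M\}$ the label
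$$\lfloor (p_{j-1})_i/m_{h-1}\rfloor\bmod M.$$
The numbers $(p_j)_i/m_{h-1}$ form an arithmetic progression whose difference has absolute value between $1/(4d\Lambda)$ and $2$. So each label is used at most $C$ times. Define the coordinate of $G_\xi$ corresponding to $(a,b)$ as
\begin{equation}\label{eq:G}
\sum_{j\text{ with label }\xi}\ \sum_{z\in Z(a,b)}\pi_t(z)\,\frac{U_{h-1,t}(z_{j-1},z_j)}{2d\Lambda m_{h-1}}.
\end{equation}
Here $\pi_t$ is computed from $Y$ by (\ref{eq:pi}). By (\ref{eq:tube}), each fraction is an entry of $W_\xi$. The mean of (\ref{eq:G}) over $\xi$ is $S_t(a,b)/(2d\Lambda m_h)$.

Expression (\ref{eq:G}) is linear in $W_\xi$, with nonnegative coefficients of sum at most $C$. The exponents in (\ref{eq:pi}) are $M^{O(1)}$-Lipschitz functions of $Y$ on the unit cube. Changing every exponent by at most $\delta$ changes $\pi_t$ by at most $2\delta$ in the $\ell_1$ norm, as one sees by differentiation. This proves the bound for $G_\xi$.

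The map $\Psi$ is the normalized formula (\ref{eq:U}), restricted as in Lemma \ref{lem:basic}(iv). It reads $S_t$ on long links from its second argument and obtains $A_t$ and $U_{h,t-1}$ from $Y$. It is composed of averages, minima and additions of constants, which gives its Lipschitz bound. Both maps can be evaluated by listing all chains.
\end{proof}

\subsection{Multilevel estimation of the tables}

The average in (\ref{eq:average}) has only $M$ terms, and plain sampling at the accuracy we need would use all of them. We therefore take many crude samples and few accurate ones. Put $q=\lceil\log M\rceil\ge2$, and let $k_0$ be a positive integer constant chosen below.

\begin{algorithm}[H]
\caption{Estimate of the table $\mathbf U(h,t,B)$ with accuracy index $k\ge0$}\label{alg:estimate}
\begin{algorithmic}[1]
\Require A level $h$, a round $t$, an $h$-box $B$ and an integer $k$.
\Ensure A random vector $\widehat{\mathbf U}$ with entries in $[0,1]$.
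\State If $k=0$, return the zero vector.
\State If $t=0$ or $h=0$, compute the table exactly and return it.
\State $K\gets k+k_0$.
\State Obtain $\widehat Y$ by recursive calls with index $K+\lceil\log_2L\rceil$.
\For{$l=1,\dots,K$}
\For{$i=1,\dots,q\,16^{K-l}$}
\State Draw a uniform residue $\xi$ modulo $M$.
\State Obtain $\widehat W^{\,l}_\xi$ and $\widehat W^{\,l-1}_\xi$ by recursive calls with indices $l$ and $l-1$.
\State $\zeta_{l,i}\gets G_\xi(\widehat Y,\widehat W^{\,l}_\xi)-G_\xi(\widehat Y,\widehat W^{\,l-1}_\xi)$.
\EndFor
\EndFor
\State $\widehat G\gets\sum_{l=1}^K(\text{mean of }\zeta_{l,i}\text{ over }i)$.
\State Return $\Psi(\widehat Y,\widehat G)$, with its entries clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

Every call uses fresh randomness. The grid is read only when $h=0$ and $t\ge1$. In that case we probe all $M^{O(1)}$ nodes within distance $2d\Lambda m_0$ of $B$ and run Dijkstra's algorithm. By (\ref{eq:compare}), this region contains the required least-weight roads. In particular, the set of probed nodes does not depend on the weights.

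\begin{lemma}\label{lem:mlmc}
For a suitable constant $k_0$, Algorithm \ref{alg:estimate} satisfies
\begin{equation}\label{eq:moment}
\big(\mathbb E\|\widehat{\mathbf U}-\mathbf U(h,t,B)\|^q\big)^{1/q}\le2^{-k}.
\end{equation}
On every run it uses at most $32^kM^{(d-1)h}n^{O(\nu)}$ operations.
\end{lemma}

\begin{proof}
We use two standard facts. First, the maximum of $M^{O(1)}$ nonnegative random variables has $L^q$ norm at most $M^{O(1)/q}\le C$ times the largest of their $L^q$ norms. Second, independent identically distributed real variables satisfy
\begin{equation}\label{eq:MZ}
\Big\|\frac1N\sum_{i=1}^N(\zeta_i-\mathbb E\zeta_i)\Big\|_{L^q}\le2\sqrt{q/N}\,\|\zeta_1\|_{L^q}.
\end{equation}
This follows from symmetrization, Khintchine's inequality with constant $\sqrt q$, and the triangle inequality in $L^{q/2}$.

We prove (\ref{eq:moment}) by induction on $h+t$, for all $k$ at once. It is clear for the first two lines of the algorithm. Otherwise, the induction hypothesis and the first fact show that $L\|\widehat Y-Y\|$ has $L^q$ norm at most $C2^{-K}$. Likewise, for each $\xi$ and $l\ge0$, the variable $\|\widehat W^{\,l}_\xi-W_\xi\|$ has $L^q$ norm at most $C2^{-l}$.

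Condition on $\widehat Y$. The expectations of the differences telescope, and $\widehat W^{\,0}_\xi=0$. So the conditional mean of $\widehat G$ equals that of $G_\xi(\widehat Y,\widehat W^K_\xi)$. By Lemma \ref{lem:slab}, it is within $C2^{-K}$ of
$$\overline G=\frac1M\sum_\xi G_\xi(\widehat Y,W_\xi).$$
Each coordinate of $\zeta_{l,i}$ has conditional $L^q$ norm at most $C2^{-l}$. By (\ref{eq:MZ}), the deviation of each coordinate of $\widehat G$ from its conditional mean has $L^q$ norm at most
$$C\sum_{l=1}^K2^{-l}4^{l-K}\le C2^{-K}.$$
By the first fact, $\|\widehat G-\overline G\|$ has $L^q$ norm at most $C2^{-K}$. Lemma \ref{lem:slab} also gives
$$\|\widehat{\mathbf U}-\mathbf U(h,t,B)\|\le(1+L)\|\widehat Y-Y\|+\|\widehat G-\overline G\|.$$
So the left side of (\ref{eq:moment}) is at most $C_12^{-K}$, where $C_1$ does not depend on $k_0$, $h$, $t$ or $k$. We choose $k_0$ with $2^{k_0}\ge C_1$.

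Now measure work in units of $\exp(CM\log M)$ operations, so that a terminal call or an evaluation of $\Psi$ or $G_\xi$ costs at most one unit. We claim that a call costs at most
$$32^k\lambda_1^h\lambda_2^t\ \text{ units},\qquad \lambda_1=C_2qM^{d-1},\quad \lambda_2=M^{C_3},$$
for large enough constants $C_2$ and $C_3$. By induction, the calls for $\widehat Y$ cost at most
$$M^{O(1)}(2L)^5\,32^{k+k_0}\lambda_1^h\lambda_2^{t-1}.$$
The double loop costs at most
$$CqM^{d-1}\sum_{l=1}^K16^{K-l}32^l\lambda_1^{h-1}\lambda_2^t\le2CqM^{d-1}32^{k+k_0}\lambda_1^{h-1}\lambda_2^t.$$
Each of these is at most a third of the claimed bound when $C_2$ and $C_3$ are large, and so is the remaining work. This proves the claim.

Finally, $D\le\log n/\log M$ gives $(C_2q)^D=n^{O(\nu)}$. The factor $\lambda_2^T=\exp(O(M^{11}\log M))$ and the size of a unit are also $n^{O(\nu)}$.
\end{proof}

\begin{remark}
A call to an earlier round may visit all nearby boxes, but this happens at most $T$ times along a branch of the recursion. Every other step visits $O(M^{d-1})$ boxes per sample instead of $O(M^d)$. This is why convergence in $T=o(D)$ rounds lowers the exponent from $d$ to $d-1$.
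\end{remark}

\subsection{Recovery of the road}

\begin{theorem}\label{thm:additive}
Let the weights satisfy (\ref{eq:w}). Each of the following tasks can be performed in $n^{d-1+O(\nu)}$ operations, with failure probability at most $n^{-3}$.
\begin{enumerate}
\item[(a)] Using probes chosen in advance, build an array of $(\log n)^{O(1)}$ numbers from which $\rho(u,v)$ can be read for all $u,v\in X$ with error at most $Cn(\log n)^{-1/24}$.
\item[(b)] Given $u,v\in X$, find a road from $u$ to $v$ of weight at most $\rho(u,v)+Cn(\log n)^{-1/24}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta=1/((D+1)|P_D|)$, so that $1/\delta=M^{O(1)}$. By (\ref{eq:moment}), the error of Algorithm \ref{alg:estimate} exceeds $2^{1-k}$ with probability at most $1/4$. Take a suitable $k=O(\log M)$ and the coordinatewise median of $O(\log n)$ runs. This estimates all values $U_{h,T}$ of one box to within $\delta m_h$, with failure probability at most $n^{-5}$, in $M^{(d-1)h}n^{O(\nu)}$ operations. We shall make at most $nM^{O(1)}\le n^2$ such estimates, each with fresh randomness. Assume that all of them succeed.

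Estimate the tables of all $M^{O(1)}$ boxes of level $D$, and compute all distances in $\mathcal G$ with the estimated weights. The error on any simple path is at most $\delta m_D|P_D|\le n/M$. With Theorem \ref{thm:conv}, this proves (a).

For (b), take a simple path from $[u]_D$ to $[v]_D$ that is shortest for the estimated weights. It has at most $|P_D|$ links, and its true weight in $\mathcal G$ exceeds the minimum by at most $2\delta m_D|P_D|$.

Refine it for $h=D,\dots,1$ as follows. For each current $h$-link $(a,b)$, estimate the round-$T$ tables of the nearby $(h-1)$-boxes. Using the estimates, minimize the left side of (\ref{eq:refine}) subject to $|a-a'|\le2dm_h$. Replace the link by a staircase from $a$ to $a'$, the $M$ links of the chosen chain, and a staircase from $b'$ to $b$. By Lemma \ref{lem:basic}(iii) and (iv), the weights of the staircases and the values $U_{h-1,T}$ of the new links add up to at most
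$$U_{h,T}(a,b)+2\delta m_h.$$
There are at most $|P_D|M^{D-h}$ links at level $h$, so the loss at this level is at most $2\delta m_D|P_D|$. The total loss, including the initial one, is at most $2m_D\le2n/M$.

At level $0$ we have $U_{0,T}=\rho$, and we replace each link by a least-weight road. Finally, we join $u$ to $[u]_D$ and $[v]_D$ to $v$ by staircases. Theorem \ref{thm:conv} gives the stated weight. On every run the output has at most $nM^{O(1)}$ edges. Since $d\ge2$ and $M^D\le n$, the work is at most
$$n^{O(\nu)}\sum_{h=0}^DM^{D-h}M^{(d-1)h}\le n^{d-1+O(\nu)}.\qedhere$$
\end{proof}

\section{Delivery costs and three-dimensional terrain}\label{sec:delivery}

\subsection{The functional with delivery}

In (\ref{eq:J}) the price of an edge depends on the length already built, so the current node alone is not a sufficient state for a Bellman recursion. Nevertheless, the problem reduces to a small number of additive ones.

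Put $C_0=d\Lambda+d^2\Lambda^2$. A staircase shows that
\begin{equation}\label{eq:Jstar}
|u-v|\le J^*\le C_0|u-v|\le C_0n.
\end{equation}
For $s,\mu\in[0,2C_0\Lambda]$, define the weights
$$w^{s,\mu}_e=\beta_e+s\alpha_e+\mu\ell_e.$$
They satisfy (\ref{eq:w}) with a larger constant in place of $\Lambda$. For a positive integer $R\le\sqrt n$, let
$$\mathcal N=\{u,v\}\cup\big(X\cap\lfloor n/R^2\rfloor\mathbb Z^d\big).$$

\begin{lemma}\label{lem:delivery}
Let $R\le\sqrt n$ exceed a sufficiently large constant. Suppose that for all $x,y\in\mathcal N$ and all $s,\mu\in R^{-1}\mathbb Z\cap[0,2C_0\Lambda]$ we are given a road from $x$ to $y$ whose $w^{s,\mu}$-weight is within $n/R^2$ of the minimum. Then some concatenation of $R$ of the given roads joins $u$ to $v$ and has cost at most $J^*+Cn/R$.
\end{lemma}

\begin{proof}
Since $\beta_e\ge1$, an optimal road has at most $C_0n$ edges. Cut it into $R$ pieces with $O(n/R)$ edges each. At every cut, insert staircases to a nearest point of $\mathcal N$ and back. This adds $O(n/R)$ edges in total, each of which raises $J$ by $O(1)$. We obtain pieces $\gamma_1,\dots,\gamma_R$ with endpoints in $\mathcal N$ and $O(n/R)$ edges each, whose concatenation costs at most $J^*+Cn/R$.

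Write $\beta(\gamma_i)$, $\alpha(\gamma_i)$ and $\ell(\gamma_i)$ for the sums of the data along a piece, and put
$$\widetilde J=\sum_{i=1}^R\beta(\gamma_i)+\frac1n\sum_{j<i}\ell(\gamma_j)\alpha(\gamma_i).$$
This omits only delivery within a piece. So for pieces with $O(n/R)$ edges,
\begin{equation}\label{eq:tilde}
0\le J-\widetilde J\le Cn/R.
\end{equation}
As a function of $\gamma_i$ alone, $\widetilde J$ is a constant plus the $w^{s,\mu}$-weight of $\gamma_i$, where
$$s=\frac1n\sum_{j<i}\ell(\gamma_j),\qquad\mu=\frac1n\sum_{j>i}\alpha(\gamma_j).$$
As long as $\widetilde J\le2C_0n$, there are at most $2C_0n$ edges in all, and hence $s,\mu\le2C_0\Lambda$.

For $i=1,\dots,R$ in turn, round the current $s$ and $\mu$ down to multiples $s'$ and $\mu'$ of $1/R$. Replace $\gamma_i$ by the given road $\gamma_i'$ with the same endpoints and with parameters $s',\mu'$. Then
$$w^{s',\mu'}(\gamma_i')\le w^{s,\mu}(\gamma_i)+n/R^2\le Cn/R.$$
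So $\gamma_i'$ has $O(n/R)$ edges, and consequently $w^{s,\mu}(\gamma_i')\le w^{s,\mu}(\gamma_i)+Cn/R^2$. Each replacement therefore raises $\widetilde J$ by at most $Cn/R^2$. For large $R$, the inequality $\widetilde J\le J^*+Cn/R\le2C_0n$ holds throughout. We conclude by (\ref{eq:tilde}).
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $\Lambda\ge2$. There is a randomized algorithm with the following property. For every cost grid as in Section \ref{sec:problem} and all distinct $u,v\in X$, it returns with probability at least $1-1/n$ a road $\gamma$ from $u$ to $v$ such that
$$J(\gamma)\le\big(1+C(\log n)^{-1/48}\big)J^*.$$
On every run it uses at most
$$n^{\,d-1+O(\log\log\log n/\log\log n)}$$
probes and operations.
\end{theorem}

\begin{proof}
We first obtain an additive error. Take $R=\lfloor c_1(\log n)^{1/48}\rfloor$, where the constant $c_1>0$ is so small that the error in Theorem \ref{thm:additive}(b) for the weights $w^{s,\mu}$ is at most $n/R^2$. Compute the $R^{O(1)}$ roads required in Lemma \ref{lem:delivery}. With probability at least $1-n^{-2}$ they all have the required accuracy. There are $\exp(O(R\log R))=n^{O(\nu)}$ concatenations of $R$ of them, and $J$ can be evaluated on each in $nM^{O(1)}$ operations. The best concatenation from $u$ to $v$ costs at most $J^*+Cn(\log n)^{-1/48}$.

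Now put $r=|u-v|$. By (\ref{eq:Jstar}), an optimal road stays within distance $C_0r$ of $u$. So it lies in a known subcube of $X$ of side $n'=\min\{n,2C_0r\}$.

If $r>\sqrt n$, apply the additive result in this subcube, with $\alpha_e$ replaced by $\alpha_en'/n$. The functional is unchanged, and $n'>\sqrt n$. The failure probability is at most $1/n$, and the error is at most $Cr(\log n)^{-1/48}$. This suffices because $r\le J^*$.

If $r\le\sqrt n$, run Dijkstra's algorithm in the subcube with weights $\beta_e$. This takes $O(n^{d/2}\log n)$ operations. The resulting road has construction cost at most $J^*$, and hence at most $C_0r$ edges. Its delivery cost is at most $Cr^2/n\le Cn^{-1/2}J^*$.
\end{proof}

\subsection{Roads on a triangulated relief}

Divide every unit square of $[0,n]^2$ into two triangles by parallel diagonals, giving $N=2n^2$ triangles. Let the relief $\varphi$ be continuous and affine on each triangle, with $\|\nabla\varphi\|_2\le\Lambda$. Let each triangle have constant prices $\beta\in[1,\Lambda]$ and $\alpha\in[0,\Lambda]$. A probe now returns the data of one triangle.

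A road is any polygonal curve on the graph of $\varphi$. A segment along a common side of two faces may use the prices of either face. With $s$ denoting arc length on the surface, the cost is
\begin{equation}\label{eq:Jcont}
J(\gamma)=\int_\gamma\Big(\beta(\gamma(s))+\frac sn\,\alpha(\gamma(s))\Big)\,ds.
\end{equation}
Up to scaling, this is the functional of \cite{AG}, here minimized without requiring the road to have the form $y=y(x)$.

\begin{theorem}\label{thm:terrain}
Fix $\Lambda$ and $\varepsilon>0$. Let $u,v$ be vertices of the triangulation with $|u-v|\ge n/\Lambda$. For all large $n$, a road from $u$ to $v$ whose cost (\ref{eq:Jcont}) is at most $1+\varepsilon$ times the infimum can be found with probability at least $1-1/n$ in $N^{1/2+o(1)}$ operations.
\end{theorem}

\begin{proof}
The proof of Lemma \ref{lem:delivery} applies with surface length in place of the number of edges and lifted straight segments in place of staircases. We start from a road within $1$ of the infimum, and enlarge $C_0$ so that its cost is at most $C_0n$. The infimum is at least $n/\Lambda$, so a constant $R=R(\varepsilon,\Lambda)$ suffices. It remains to solve a constant number of additive problems to within $n/R^2$. Their endpoints are vertices, and their weights $\beta+s\alpha+\mu$ are constant on faces and lie in $[1,C]$.

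Let $\rho^*$ be the surface distance for one such problem. We identify points with their projections, so that $|x-y|\le\rho^*(x,y)\le C|x-y|$. Fix an integer $p\ge2$, and divide each triangle into $p^2$ similar ones. Join two vertices of this finer triangulation whenever $0<|x-y|\le2$. A nearly shortest surface path between them stays in a square of constant size.

We use the deterministic algorithm of \cite{AMS}. On a triangulated surface with positive face weights, it finds a path between two vertices within any prescribed factor greater than $1$ of the optimum. Its running time is bounded in terms of that factor, the number of faces, their shapes and their weights. Thus we can assign to each edge $(x,y)$, in constant time, a surface path of weight at most $(1+1/p)\rho^*(x,y)$. Take the weight of this path as the weight of the edge. After multiplying coordinates and weights by $p$, we have a grid of side $pn$ that satisfies (\ref{eq:w}) with a constant depending on $p$. Each probe of it takes constant time.

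Cut a nearly shortest surface path into $O(n)$ pieces of weight at most $1$, and round their endpoints to the finer lattice. This shows that, before scaling, the grid distance exceeds $\rho^*$ by at most $Cn/p$, with $C$ independent of $p$. Choose $p$ so that $C/p\le1/(2R^2)$. Theorem \ref{thm:additive}(b) adds an error $o(n)$ and takes $n^{1+o(1)}$ operations. Replacing the edges by their surface paths completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Three simple families of maps show what cannot be improved in Theorem \ref{thm:main}. In all of them the grid has only unit edges, prices are symmetric, $\alpha=0$, and the endpoints are $u=(0,\dots,0)$ and $v=(n,\dots,n)$. Let $k$ be the largest number of probes that an algorithm makes on the family. The probes may be adaptive.

\begin{theorem}\label{thm:lower}
Consider an algorithm that returns a road of cost at most $(1+\frac1{4d})J^*$.
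\begin{enumerate}
\item[(a)] If it succeeds with probability at least $2/3$ for all prices in $\{1,2\}$, then $k=\Omega(n^{d-1})$.
\item[(b)] If it is deterministic and succeeds for all prices in $\{1,2\}$, then $k>n^d/8$.
\item[(c)] If it succeeds with probability at least $2/3$ for all prices in $\{1,8dn\}$, then $k=\Omega(n^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By a \emph{line} we mean one of the $(n+1)^{d-1}$ lattice lines parallel to the first axis. Each line is part of a staircase from $u$ to $v$.

(a) Give price $1$ to the edges of a uniformly random line and price $2$ to all other edges. Then $J^*=(2d-1)n$, and a successful road costs at most $(2d-\frac12)n$. In particular, it has at most $2dn$ edges. Every road from $u$ to $v$ contains at least $dn$ distinct edges, so a successful one contains at least $n/2$ edges of the chosen line.

Fix the random choices of the algorithm and run it on the map with all prices equal to $2$. Its probes meet at most $k$ lines. An output with at most $2dn$ edges contains half of the edges of at most $4d$ lines. If any other line is chosen, the run is unchanged and fails. Hence the success probability is at most $(k+4d)/(n+1)^{d-1}$.

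(b) Suppose that $k\le n^d/8$, and run the algorithm on the map with all prices equal to $2$. Its output $\gamma$ has at most $2dn$ edges. Lower to $1$ the price of every edge parallel to the first axis that is neither used by $\gamma$ nor incident to a probed node. The run is unchanged, and $\gamma$ still costs at least $2dn$.

At most $2k+2dn$ edges of the lines keep price $2$, so some line has at most $n/4+2d$ of them. Thus $J^*\le(2d-\frac34)n+2d$. For large $n$ this gives $(1+\frac1{4d})J^*<2dn$, a contradiction.

(c) Colour a node red if $x_1=0$, or if $0<x_1<n$ and $x_2$ is even. Colour the other nodes blue. Every red node is joined to $u$ by at most $dn$ edges through red nodes, and every blue node is similarly joined to $v$. At least $n^d/2$ edges have ends of different colours. Give these edges price $8dn$, except for one chosen uniformly at random. Give this edge and all remaining edges price $1$.

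Then $J^*\le2dn+1$. A successful road must use the chosen edge and no other edge between the colours. Compare with the run on the map that has no exceptional edge. That run sees at most $2dk$ edges, and its output can succeed for at most one choice. Hence the success probability is at most $2(2dk+1)/n^d$.
\end{proof}

\section{Conclusion}

On cost grids of bounded contrast and fixed dimension $d\ge2$, the randomized complexity of finding a road within a sufficiently small fixed relative error is $n^{d-1+o(1)}$. Delivery costs do not change the exponent. Search in narrow tubes, which by itself gives only local solutions, yields a global guarantee when it is carried out at all scales and combined with a few full Bellman steps. For terrains of bounded slope, with distant endpoints and prices of bounded contrast, the same method takes about the square root of the number of faces.

These results are asymptotic. The branching parameter grows only as $(\log n)^{1/12}$, so we make no claim of a speedup on maps of practical size. The proved error tends to zero slowly, and we do not obtain a polynomial dependence on $1/\varepsilon$. It remains open whether an error $n^{-c}$ can be reached with an exponent close to $d-1$, and how small the factor $n^{o(1)}$ can be made.

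\end{document}
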